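\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[A criterion for $L^2$-stability]{A first-order criterion for $L^2$-stability of the variance Brascamp-Lieb inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $\cC^2$ potentials with positive definite Hessian and compact sublevel sets, we prove $L^2$-stability of the variance Brascamp-Lieb inequality under an explicit first-order condition, whose threshold is sharp in every dimension. The condition is also necessary on the line and for product and radial measures. For polynomial potentials, the stability constant is bounded in terms of the degree and the dimension only.
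\end{abstract}

\maketitle

\section{Introduction and main results}

This paper concerns the potentials for which the variance Brascamp-Lieb inequality is stable in $L^2$. By a \emph{potential} we mean a $\cC^2$ function $V$ on an open convex set $\Omega\subset\R^n$ with $V''>0$ and compact sublevel sets, extended by $+\infty$ outside $\Omega$. Primes denote gradients, Hessians and Jacobian matrices. When $\Omega=\R^n$, the compactness requirement just says that $e^{-V}$ is integrable. We normalise $\min V=V(0)=0$ and let $\mu_V$ be the probability measure with density proportional to $e^{-V}$. The inequality of Brascamp and Lieb \cite{BL} reads
\[
\Var_{\mu_V}(f)\le \cE(f):=\int\inner{(V'')^{-1}f',f'}\,d\mu_V .
\]
Throughout, $f\in L^2(\mu_V)$ is locally Lipschitz with $\cE(f)<\infty$. By local mollification, restricting to smooth $f$ changes none of the inequalities below.

Up to additive constants, the extremisers are the square integrable functions among $f_\theta:=\inner{\theta,V'}$, $\theta\in\R^n$. Write $\delta(f):=\cE(f)-\Var_{\mu_V}(f)$ for the deficit, and let $S(V)\in[0,\infty]$ be the least constant such that, for all $f$ of mean zero,
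\begin{equation}\label{stab}
\int|f-f_{\theta^*}|^2d\mu_V\le S(V)\,\delta(f),\qquad \theta^*=\theta^*(f):=\int xf\,d\mu_V .
\end{equation}
We ask when $S(V)$ is finite.

Let us recall what is known. Remainder terms were found by Harg\'e \cite{H} and by Bolley, Gentil and Guillin \cite{BGG}. Cordero-Erausquin \cite{CE} proved \eqref{stab} when $V''$ is bounded. Machado and Ramos \cite{MR} proved $L^1$-stability with a constant depending only on $n$, and used a sequence of potentials to show that no such constant exists in $L^p$ for $p>1$. B\"or\"oczky, Qiu and Roberto \cite[Theorem 2.1]{BQR} deduced \eqref{stab} from the $L^1$ estimate, for $\Omega=\R^n$, assuming the \emph{super-Brascamp-Lieb inequality}: for some $\gamma<1$ and $C_0>0$,
\begin{equation}\label{sbl}
\Var_{\mu_V}(f)\le\gamma\,\cE(f)+C_0\Big(\int|f|\,d\mu_V\Big)^2\quad\text{for all }f.
\end{equation}
They verified \eqref{sbl} for bounded Hessians under a super-Poincar\'e inequality and for products of exponential power laws, and gave a Muckenhoupt-type criterion on the line which is accurate up to constants. More recently, Lam, Lu and Russanov \cite{LLR} obtained $L^2$-stability, with explicit constants, for Gaussian measures with certain homogeneous weights on cones.

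As we shall see, \eqref{sbl} in turn follows from $S(V)<\infty$. That hypothesis therefore cannot be weakened, and the problem is to recognise from $V$ when it holds. To this end, set
\[
D(x,R):=V(x)-\min\{V(z):\inner{V'(x),x-z}\le R\},\qquad R>0 .
\]
This is the largest decrease of $V$ along a step from $x$ whose linearised decrease is at most $R$, so that $0\le D(x,R)\le R$. We say that $V$ satisfies the \emph{descent condition} if
\begin{equation}\label{descent}
\liminf_{V(x)\to\infty}D(x,R)>\log(1+R)\quad\text{for some }R>0 .
\end{equation}
The condition is affine invariant and does not involve $V''$. It says that, far out, the graph of $e^{-V}$ rises above each of its tangent planes by a definite margin.

Our main result, Theorem \ref{main}, is that in every dimension
\[
\text{the descent condition implies } S(V)<\infty,\text{ and hence also \eqref{sbl}.}
\]
The threshold is sharp. In every dimension there is a smooth radial potential with $V''\ge1$, for which the limit inferior in \eqref{descent} equals $\log(1+R)$ for all $R$, and for which both $L^2$-stability and \eqref{sbl} fail (Example \ref{sharp}).

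We also prove converses, in Theorem \ref{converse}. The descent condition is \emph{equivalent} to $S(V)<\infty$ on the line, for products of one-dimensional measures, and when the sublevel sets of $V$ are dilates of one another. For a general potential, it is equivalent to a common bound on the stability constants of $V$ and of all its projections. For $n\ge2$ we do not claim that it is necessary for the stability of a single general potential.

The criterion covers every potential on $\R^n$ with $V(2x)\le aV(x)$, however irregular its Hessian, and it is preserved under bounded perturbations. It also covers the $L^2$ results of \cite{CE,LLR}, though not their explicit constants: ours depend on $n$ and are not optimised. Finally, uniform $L^2$-stability, which fails over all potentials by \cite{MR}, does hold over polynomial potentials of given degree and over even homogeneous potentials of given degree, in each dimension (Corollary \ref{uniform}).

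The proof follows H\"ormander's $L^2$ duality method, as do \cite{H,LLR,CLR}, but with an auxiliary Hessian metric. For earlier uses of such metrics see \cite{KM}, and for Bochner formulas for general vector fields see \cite{Mi}. Our metric is modelled on the universal barrier \cite{NN,G}, whose Hessian is known to be comparable to the norms given by Macbeath regions \cite{Ma}. The main new ingredient is a Hardy inequality for vector fields in norms of this kind.

In \S2 we state the main theorem and reduce it to the Hardy inequality, which is proved in \S3. In \S4 we discuss necessity, sharpness and examples.

\section{$L^2$-stability under the descent condition}

The descent condition holds exactly when there are $R,T>0$ and $s>\log(1+R)$ such that
\begin{equation}\label{hyp}
D(x,R)\ge s\quad\text{whenever }V(x)\ge T .
\end{equation}

\begin{theorem}\label{main}
Let $V$ be a potential satisfying \eqref{hyp} with $s>\log(1+R)$, and let
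\[
L\ge\max\{\inner{V'(x),x-z}:V(z)\le V(x)=T\}.
\]
Then $V'\in L^2(\mu_V)$, and there is $C=C(n,R,s,T,L)<\infty$ such that every $f$ of mean zero satisfies
\[
\int|f-f_{\theta^*}|^2d\mu_V\le C\,\delta(f).
\]
Moreover, $\mu_V$ satisfies \eqref{sbl} with $\gamma=2C/(2C+1)$ and some $C_0>0$.
\end{theorem}

We need some notation. Put $K_t:=\{V\le t\}$ and, for $x\in\Omega$,
\[
M(x):=\{v\in\R^n:V(x\pm v)\le V(x)+1\},
\]
where both signs are required. This is the Macbeath region of $K_{V(x)+1}$ at $x$, translated to the origin. Let $\norm{\cdot}_x$ denote the norm with unit ball $M(x)$, as well as the associated operator norm. It depends continuously on $x$. We write $|M|$ for the volume of a set $M$.

\begin{lemma}\label{norms}
The following hold for $x,y,p,q\in\Omega$.
\begin{itemize}
\item[(a)] If $\norm v_x\le1$, then $|V(x+v)-V(x)|\le\norm v_x$. Hence $|\inner{V'(x),v}|\le\norm v_x$ for all $v$.
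\item[(b)] If $a\ge1$ and $V(x\pm v)\le V(x)+a$, then $\norm v_x\le a$.
\item[(c)] If $p=\lambda y+(1-\lambda)q$ with $0<\lambda\le1$, and $\lambda V(y)+(1-\lambda)V(q)\le V(p)+a$, then $\norm\cdot_p\le\lambda^{-1}(1+a)\norm\cdot_y$.
\item[(d)] If $\norm{y-x}_x\le\frac12$, then $\frac14\norm\cdot_x\le\norm\cdot_y\le4\norm\cdot_x$.
\end{itemize}
\end{lemma}

\begin{proof}
Items (a) and (b) follow from convexity on the line $x+\R v$. In (c), every $v\in M(y)$ satisfies
\[
V(p\pm\lambda v)\le\lambda(V(y)+1)+(1-\lambda)V(q)\le V(p)+a+1,
\]
so (b) applies. For (d), write $y$ as the midpoint of $x$ and $2y-x$, and $x$ as the midpoint of $y$ and $2x-y$. By (a), Item (c) applies in both cases with $a=1$.
\end{proof}

The hypothesis \eqref{hyp} enters only through the next statement, whose proof is given in \S3.

\begin{proposition}\label{hardy}
Under the assumptions of Theorem \ref{main}, $\int\norm v_x^2\,d\mu_V(x)<\infty$ for each $v\in\R^n$. Moreover, every $w\in\cC_c^\infty(\Omega,\R^n)$ satisfies, with $\bar w:=\int w\,d\mu_V$,
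\[
\int\norm{w(x)-\bar w}_x^2\,d\mu_V(x)\le C_H\int\norm{w'(x)}_x^2\,d\mu_V(x),\qquad C_H=C_H(n,R,s,T,L).
\]
\end{proposition}

The deficit will control the integral of $\tr((w')^2)$ for suitable fields $w$. To pass from this trace to $\norm{w'}_x^2$, we want $w'$ to be self-adjoint for a scalar product comparable to a multiple of $\norm\cdot_x^2$. With $V^*$ the Legendre transform of $V$, define
\[
\Phi(x):=\int_{\R^n}e^{\inner{\xi,x}-V^*(\xi)}\,d\xi .
\]

\begin{lemma}\label{metric}
The function $\Phi$ is smooth and positive on $\Omega$, and its sublevel sets are compact subsets of $\Omega$. Moreover, $\inner{(\Phi'')^{-1}\Phi',\Phi'}\le\Phi$ and
\begin{equation}\label{comparison}
2^{-2n-6}\norm v_x^2\le\frac{\inner{\Phi''(x)v,v}}{\Phi(x)}\le2^{n+4}\norm v_x^2 .
\end{equation}
\end{lemma}

\begin{proof}
Locally uniformly in $x\in\Omega$, we have $V^*(\xi)-\inner{\xi,x}\ge c|\xi|-c'$ with $c>0$. Thus $\Phi$ is smooth on $\Omega$. Since $V^*$ is bounded near $0$, the function $\Phi$ is positive and tends to infinity with $|x|$. If $x\notin\Omega$, choose $\omega\ne0$ with $\inner{\omega,z}\le\inner{\omega,x}$ for all $z\in\Omega$. The integrand is then non-decreasing in the direction $\omega$, so $\Phi(x)=\infty$. By Fatou's lemma the sublevel sets are closed, and so they are compact subsets of $\Omega$.

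Fix $x\in\Omega$. The convex function $\varphi(\xi):=V^*(\xi)+V(x)-\inner{\xi,x}$ is nonnegative and vanishes at $V'(x)$. If $\nu$ is the probability measure with density proportional to $e^{-\varphi}$, the middle term of \eqref{comparison} is $\int\inner{\xi,v}^2d\nu$. For $F\ge0$ and any $\xi_1$, the substitution $\xi\mapsto(\xi+\xi_1)/2$ and convexity give
\begin{equation}\label{halving}
\int F\,d\nu\ge2^{-n}e^{-\varphi(\xi_1)/2}\int F\Big(\frac{\xi+\xi_1}2\Big)e^{\varphi(\xi)/2}\,d\nu(\xi).
\end{equation}
Taking $F=1$ and $\xi_1=V'(x)$, we find
\begin{equation}\label{moment}
\int(1+\varphi)^2d\nu\le16\int e^{\varphi/2}d\nu\le2^{n+4}.
\end{equation}
Let $\norm v_x=1$. Young's inequality at $x\pm v$ gives $|\inner{\xi,v}|\le1+\varphi(\xi)$, and the upper bound follows.

For the lower bound, change the sign of $v$ if needed so that $V(x+v)=V(x)+1$. By the mean value theorem there is $r\in(0,1)$ such that $\xi_1:=V'(x+rv)$ satisfies $\inner{\xi_1,v}=1$. By Lemma \ref{norms}(a),
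\[
\varphi(\xi_1)=r+V(x)-V(x+rv)\le2.
\]
Put $m:=\int|\inner{\xi,v}|\,d\nu$. Then \eqref{halving} yields $m\ge2^{-n-1}e^{-1}(1-m)$, so $m\ge2^{-n-3}$. This proves \eqref{comparison}. The remaining assertion is the Cauchy-Schwarz inequality $\inner{\Phi',v}^2\le\Phi\inner{\Phi''v,v}$.
\end{proof}

For $u\in\cC_c^\infty(\Omega)$, set
\[
w_u:=(\Phi'')^{-1}u',\qquad g_u:=\inner{V',w_u}-\dv w_u .
\]
Then $\int fg_u\,d\mu_V=\int\inner{f',w_u}\,d\mu_V$ for locally Lipschitz $f$. In particular, $g_u$ has mean zero and $\theta^*(g_u)=\bar w_u$.

\begin{lemma}\label{dense}
The functions $g_u$ are dense among the functions of mean zero in $L^2(\mu_V)$.
\end{lemma}

\begin{proof}
This is the usual $L^2$ Liouville argument. Write $B=(\Phi'')^{-1}$, and let $\phi\in L^2(\mu_V)$ be orthogonal to every $g_u$. Then $\psi=\phi e^{-V}$ solves $\dv(B\psi')=-\dv(\psi BV')$ in distributions. The right side lies in $H^{-1}_{\rm loc}$ and $B$ is smooth, so $\psi$, and hence $\phi$, lies in $H^1_{\rm loc}$ by elliptic regularity.

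Test the equation $\dv(e^{-V}B\phi')=0$ against $\chi_k^2\phi$, where $\chi_k=(1-\sqrt\Phi/k)_+$. By Cauchy-Schwarz and Lemma \ref{metric},
\[
\int\chi_k^2\inner{B\phi',\phi'}\,d\mu_V\le4\int\phi^2\inner{B\chi_k',\chi_k'}\,d\mu_V\le k^{-2}\int\phi^2d\mu_V .
\]
Letting $k\to\infty$ shows that $\phi$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{norms}(a) and Proposition \ref{hardy} give $V'\in L^2(\mu_V)$. Let $w=w_u$ and $g=g_u$. Differentiating $\Phi''w=u'$ gives
\[
(\Phi''w')_{ij}=\partial_{ij}u-\sum_k w_k\,\partial_{ijk}\Phi,
\]
which is symmetric in $i,j$. Hence $w'(x)$ is self-adjoint for the scalar product $\Phi''(x)$. Its eigenvalues are real, and the largest of their moduli is its operator norm for that scalar product. By \eqref{comparison},
\[
\norm{w'}_x^2\le2^{3n+10}\tr((w')^2),\qquad(\dv w)^2\le n\tr((w')^2).
\]
Now $g-f_{\theta^*(g)}=\inner{V',w-\bar w}-\dv w$. Lemma \ref{norms}(a) and Proposition \ref{hardy} therefore give
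\begin{equation}\label{gbound}
\int|g-f_{\theta^*(g)}|^2d\mu_V\le C\int\tr((w')^2)\,d\mu_V,\qquad C:=2^{3n+11}C_H+2n .
\end{equation}

Next, $\int g^2d\mu_V=\int\inner{g',w}d\mu_V$ and $\int\inner{V',w'w}d\mu_V=\int\dv(w'w)d\mu_V$. Expanding these identities gives the Bochner formula
\[
\int g^2d\mu_V=\int\inner{V''w,w}\,d\mu_V+\int\tr((w')^2)\,d\mu_V .
\]
Let $f$ have mean zero. Since $\inner{(V'')^{-1}f',f'}\ge2\inner{f',w}-\inner{V''w,w}$, we obtain
\begin{equation}\label{deficit}
\int\tr((w')^2)\,d\mu_V\le\delta(f)+\int|f-g|^2d\mu_V .
\end{equation}
By Lemma \ref{dense} we may let $g\to f$ in $L^2(\mu_V)$. Then $\theta^*(g)\to\theta^*(f)$, and \eqref{gbound} and \eqref{deficit} give the stability estimate.

It remains to derive \eqref{sbl}, for which we use only the stability estimate. Let $P$ be the orthogonal projection onto $\{f_\theta:\theta\in\R^n\}$. Splitting each element of an orthonormal basis of this space into a bounded function and a function of small $L^2$ norm, we find $C'$ with $\norm{Pf}_2^2\le\frac12\norm f_2^2+C'\norm f_1^2$. For $f$ of mean zero, $\norm{f-Pf}_2^2\le C\delta(f)$. Adding the two bounds gives
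\[
\big(C+\tfrac12\big)\Var_{\mu_V}(f)\le C\,\cE(f)+C'\norm f_1^2 .
\]
Centring a function at most doubles its $L^1$ norm, so \eqref{sbl} follows.
\end{proof}

\section{A Hardy inequality for vector fields}

\subsection{The descent condition and the sublevel sets}

For a nonzero subspace $E\subset\R^n$, the \emph{projection} of $V$ on $E$ is
\[
V_E(y):=\inf_{z\in E^\perp}V(y+z),\qquad y\in E.
\]
Its sublevel sets are the orthogonal projections of the $K_t$. By the implicit function theorem it is again a potential, its Hessian being a Schur complement of $V''$.

For a unit vector $\omega$, let $h_\omega(t):=\max_{z\in K_t}\inner{\omega,z}$. This is the inverse of the increasing branch of $r\mapsto V_{\R\omega}(r\omega)$. It is therefore concave, increasing and $\cC^2$ on $(0,\infty)$, with $h_\omega(0)=0$. For $t>0$, the maximiser is the unique $x$ such that $V(x)=t$ and $V'(x)$ is a positive multiple of $\omega$, and there
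\begin{equation}\label{gradient}
V'(x)=\omega/h_\omega'(t).
\end{equation}
Consequently, \eqref{hyp} says exactly that $T\ge s$ and
\begin{equation}\label{hyph}
h_\omega(t)-h_\omega(t-s)\le R\,h_\omega'(t)\quad\text{for all $\omega$ and all }t\ge T,
\end{equation}
while the condition on $L$ says that
\begin{equation}\label{width}
h_\omega(T)+h_{-\omega}(T)\le L\,h_\omega'(T)\quad\text{for all }\omega .
\end{equation}

\begin{lemma}\label{growth}
If \eqref{hyp} holds with $s>\log(1+R)$, then there are $A\ge1$ and $\kappa\in(0,1)$, depending only on $R$ and $s$, such that
\begin{equation}\label{exp}
h_\omega'(t)\le Ae^{\kappa\sigma}h_\omega'(t+\sigma)\quad\text{for all }\omega,\ t\ge T,\ \sigma\ge0 .
\end{equation}
Conversely, \eqref{exp} with $\kappa\in(0,1)$ implies \eqref{descent}, with $R$ depending only on $A$ and $\kappa$.
\end{lemma}

\begin{proof}
Since $e^s-1>R$, we may choose $\kappa\in(0,1)$ with $\int_0^se^{\kappa r}dr>R$. By \eqref{hyph}, the function $\phi(\tau):=e^{\kappa\tau}h_\omega'(\tau)$ satisfies
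\[
R\phi(\tau)\ge\int_0^se^{\kappa r}\phi(\tau-r)\,dr,\qquad\tau\ge T .
\]
Fix $t\ge T$ and put $m:=e^{\kappa(t-s)}h_\omega'(t)$. By concavity, $\phi>m$ on $(t-s,t]$. At a first point $\tau>t$ with $\phi(\tau)=m$, the last display would give $Rm>Rm$. Hence $\phi>m$ on $[t,\infty)$, which gives \eqref{exp} with $A=e^s$.

Conversely, \eqref{exp} and concavity give $h_\omega(t)-h_\omega(t-s)\le sAe^{\kappa s}h_\omega'(t)$ for $t\ge T+s$. For large $s$ we have $sAe^{\kappa s}<e^s-1$.
\end{proof}

\subsection{Comparing distant levels}

In the rest of this section the assumptions of Theorem \ref{main} are in force, and $C$ denotes constants depending only on $n,R,s,T,L$. As in chaining proofs of Hardy inequalities on domains, we compare $w(x)$ with values further inside, here $N$ levels lower. The density gains a factor of order $e^N$. We will show that the change of norm costs only $e^{\kappa N}$ times a polynomial in $N$.

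Since $\kappa<1$, we can fix $N\ge2$ so large that $\Lambda:=NAe^{\kappa(N+1)}$ satisfies
\begin{equation}\label{choice}
\varepsilon:=128\,n\Lambda(8N)^{n-1}e^{2-N}\le\tfrac14\,8^{-n}.
\end{equation}
Let $G$ be the relatively closed set of pairs $(x,y)\in\Omega\times\Omega$ such that
\begin{equation}\label{pairs}
|V(x)-V(y)-N|\le2,\qquad\norm{x-y}_y\le8N,\qquad\norm\cdot_x\le16\Lambda\norm\cdot_y .
\end{equation}
Its sections are $G_x:=\{y:(x,y)\in G\}$ and $G^y:=\{x:(x,y)\in G\}$. Note that $V(y)\le V(x)$ on $G$.

\begin{lemma}\label{many}
If $V(x)\ge T+N$, then $\int_{G_x}|M(y)|^{-1}dy\ge8^{-n}$.
\end{lemma}

\begin{proof}
Let $t=V(x)$. By concavity and \eqref{exp},
\[
h_\omega(t)-h_\omega(t-N)\le Nh_\omega'(t-N)\le\Lambda h_\omega'(t+1)\le\Lambda\big(h_\omega(t+1)-h_\omega(t)\big)
\]
for all $\omega$. In other words, $(1+\Lambda)K_t\subset K_{t-N}+\Lambda K_{t+1}$. Thus $x=\lambda z+(1-\lambda)q$ with $z\in K_{t-N}$, $q\in K_{t+1}$ and $\lambda\ge1/(1+\Lambda)$. Moving $z$ towards $x$ only increases $\lambda$, so we may assume that $V(z)=t-N$ and that $V\ge t-N$ on $[z,x]$.

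Put $v=(x-z)/N$ and $c=z+v$. By convexity,
\[
t-N\le V(c)\le t-N+1,\qquad V(c\pm v)\le t-N+2.
\]
Lemma \ref{norms}(b) gives $\norm v_c\le2$, so $\norm{x-c}_c\le2(N-1)$. Also, $x$ is a convex combination of $c$ and $q$ with weight at least $1/(1+\Lambda)$ on $c$. Lemma \ref{norms}(c) with $a=1$ gives $\norm\cdot_x\le4\Lambda\norm\cdot_c$.

By Lemma \ref{norms}(a) and (d), every $y\in c+\frac12M(c)$ now satisfies \eqref{pairs} and $|M(y)|\le4^n|M(c)|$. These points fill a set of volume $2^{-n}|M(c)|$.
\end{proof}

The next estimate is linear in $\Lambda$, whereas \eqref{pairs} alone would give $\Lambda^2$. This gain is what produces the sharp threshold.

\begin{lemma}\label{thin}
For all $y\in\Omega$ and $v\in\R^n$,
\[
\frac1{|M(y)|}\int_{G^y}\norm v_x^2\,e^{-V(x)}dx\le\varepsilon\,\norm v_y^2\,e^{-V(y)} .
\]
\end{lemma}

\begin{proof}
Assume $\norm v_y=1$ and put $\tau=V(y)+N+2$. On $G^y$ we have $\tau-4\le V\le\tau$. For $x\in K_\tau$, let $d(x):=\max\{r\ge0:x\pm rv\in K_\tau\}$. By Lemma \ref{norms}(b) and \eqref{pairs},
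\[
\norm v_x\le\min(16\Lambda,4/d(x)),\qquad x\in G^y .
\]
A line $r\mapsto x_0+rv$ meets $K_\tau$ in an interval, on which $d$ is the distance in $r$ to the nearer endpoint. The integral of $\norm v_x^2\,dr$ over the part of this line in $G^y$ is therefore at most
\[
2\int_0^\infty\min(16\Lambda,4/r)^2dr=256\Lambda .
\]
Let $\pi$ be the orthogonal projection onto $v^\perp$. Since $G^y\subset y+8NM(y)$, Fubini's theorem gives
\[
\int_{G^y}\norm v_x^2\,dx\le256\Lambda(8N)^{n-1}\,|v|\,|\pi M(y)|_{n-1}.
\]
The Steiner symmetral of $M(y)$ in the direction $v$ contains the double cone with base $\pi M(y)$ and vertices $\pm v$. Hence $|v|\,|\pi M(y)|_{n-1}\le\frac n2|M(y)|$. Finally, $e^{-V(x)}\le e^{2-N}e^{-V(y)}$ on $G^y$.
\end{proof}

\begin{lemma}\label{oscillation}
For every $w\in\cC^1(\Omega,\R^n)$,
\[
\iint_G\norm{w(x)-w(y)}_x^2\,\frac{dy}{|M(y)|}\,d\mu_V(x)\le C\int\norm{w'(p)}_p^2\,d\mu_V(p).
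\]
\end{lemma}

\begin{proof}
Let $(x,y)\in G$, $v=x-y$ and $\eta=1/(128N\Lambda)$. By \eqref{pairs}, $\eta v\in M(x)\cap M(y)$. On the segment $J=[y-\eta v,x+\eta v]$ we thus have $V\le V(x)+1$. The tangent plane at $y$ and Lemma \ref{norms}(a) give $V\ge V(y)-9N$ on $J$. Hence $V$ oscillates by at most $12N$ on $J$.

Given $p,\tilde p\in[y,x]$, write $p=\lambda\tilde p+(1-\lambda)q$ with $q$ an endpoint of $J$ and $\lambda\ge\eta/2$. By Lemma \ref{norms}(c),
\[
\norm\cdot_p\le H\norm\cdot_{\tilde p},\qquad H:=2(1+12N)/\eta.
\]
With $p=y+rv$, $0\le r\le1$, it follows that $v\in8NH\,M(p)$ and $|M(p)|\le H^n|M(y)|$. Also $V(p)\le V(x)$. Integrating $w'$ along the segment, we get
\[
\norm{w(x)-w(y)}_x^2\frac{e^{-V(x)}}{|M(y)|}\le(8NH^2)^2H^n\int_0^1\norm{w'(p)}_p^2\,\frac{e^{-V(p)}}{|M(p)|}\,\mathbf 1_{8NH M(p)}(v)\,dr .
\]
For fixed $r$, the map $(x,y)\mapsto(p,v)$ preserves Lebesgue measure. Integrating first in $v$ gives the claim with $C=(8NH^2)^{n+2}$.
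\end{proof}

\subsection{Proof of Proposition \ref{hardy}}

Put $T_1=T+N$ and $K=K_{T_1}$, and let $w\in\cC^1(\Omega,\R^n)$. For $x\in\Omega\setminus K$, Lemma \ref{many} gives
\[
\norm{w(x)}_x^2\le2\cdot8^n\int_{G_x}\Big(\norm{w(y)}_x^2+\norm{w(x)-w(y)}_x^2\Big)\frac{dy}{|M(y)|}.
\]
Integrate against $\mu_V$ over $K_t\setminus K$, where $t>T_1$. Only points $y\in K_t$ occur. By Lemma \ref{thin} and \eqref{choice}, the first term contributes at most $\frac12\int_{K_t}\norm{w(y)}_y^2d\mu_V(y)$, which is finite and can be absorbed. The second is bounded by Lemma \ref{oscillation}. Letting $t\to\infty$, we obtain
\begin{equation}\label{defective}
\int\norm w_x^2\,d\mu_V\le2\int_K\norm w_x^2\,d\mu_V+C\int\norm{w'}_x^2\,d\mu_V .
\end{equation}

It remains to treat $K$. Let $\norm\cdot_*$ be the norm with unit ball $K-K$. By concavity, \eqref{width} and \eqref{exp},
\[
h_\omega(T_1)+h_{-\omega}(T_1)\le\frac{T_1}TL\,h_\omega'(T)\le C\big(h_\omega(T_1+1)-h_\omega(T_1)\big).
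\]
Thus $K+C^{-1}(K-K)\subset K_{T_1+1}$, and Lemma \ref{norms}(b) applies at every point of $K$. In the other direction,
\[
M(x)\subset K_{1+V(x)}-K_{1+V(x)}\subset(1+V(x))(K-K).
\]
We conclude that
\begin{equation}\label{bulk}
\norm\cdot_x\le C\norm\cdot_*\quad(x\in K),\qquad\norm\cdot_*\le(1+V(x))\norm\cdot_x\quad(x\in\Omega).
\end{equation}
For constant fields, \eqref{defective} now gives the first assertion, in the form
\begin{equation}\label{constants}
\int\norm v_x^2\,d\mu_V\le C\norm v_*^2 .
\end{equation}

Let $w\in\cC_c^\infty(\Omega,\R^n)$, and let $\theta$ be its Lebesgue average on $K$. Jensen's inequality and the change of variables of Lemma \ref{oscillation} give
\[
\int_K\norm{w-\theta}_*^2\,dx\le\frac1{|K|}\iint_{K\times K}\norm{w(x)-w(y)}_*^2\,dx\,dy\le\frac{|K-K|}{|K|}\int_K\norm{w'}_*^2\,dx .
\]
We have $|K-K|\le4^n|K|$ by the Rogers-Shephard inequality \cite{RS}. On $K$, the density of $\mu_V$ varies by a factor at most $e^{T_1}$ and the norms are comparable by \eqref{bulk}. Applying \eqref{defective} to $w-\theta$ therefore yields
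\[
\int\norm{w-\theta}_x^2\,d\mu_V\le C\int\norm{w'}_x^2\,d\mu_V .
\]
Finally, the argument for \eqref{moment} also gives $\int(1+V)^2d\mu_V\le2^{n+4}$. By \eqref{bulk} and Cauchy-Schwarz,
\[
\norm{\bar w-\theta}_*^2\le2^{n+4}\int\norm{w-\theta}_x^2\,d\mu_V .
\]
Together with \eqref{constants}, this allows us to replace $\theta$ by $\bar w$. \qed

\section{The descent condition: necessity and examples}

\subsection{Necessity and sharpness}

\begin{theorem}\label{converse}
For any potential $V$, the following are equivalent.
\begin{itemize}
\item[(i)] $V$ satisfies the descent condition.
\item[(ii)] $\sup_ES(V_E)<\infty$, where $E$ ranges over all nonzero subspaces, including $\R^n$.
\item[(iii)] $\sup_ES(V_E)<\infty$, where $E$ ranges over all one-dimensional subspaces.
\end{itemize}
Suppose in addition that $n=1$, or that $V(x)=\sum_iV_i(x_i)$, or that the sets $K_t$, $t>0$, are dilates of one another. Then these conditions are equivalent to $S(V)<\infty$.
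\end{theorem}

\begin{proof}
Conditions \eqref{hyph} and \eqref{width} pass to every $V_E$ with the same parameters. So (i) implies (ii) by Theorem \ref{main}, and (ii) contains (iii).

We make two observations for the converses. First, $S(V)<\infty$ forces $V'\in L^2(\mu_V)$, since $\theta^*(f)$ takes every value as $f$ ranges over test functions of mean zero. Second, (i) follows from the bound of Muckenhoupt type (compare \cite{Mu})
\begin{equation}\label{tail}
F_\omega(t):=\int_t^\infty\frac{e^{-\tau}}{h_\omega'(\tau)}\,d\tau\le B\frac{e^{-t}}{h_\omega'(t)}\quad\text{for all $\omega$ and all }t\ge t_0,
\end{equation}
where $B>1$. Indeed, \eqref{tail} reads $F_\omega\le-BF_\omega'$. As $1/h_\omega'$ is increasing,
\[
\frac{e^{-t-\sigma}}{h_\omega'(t+\sigma)}\le F_\omega(t+\sigma)\le e^{-\sigma/B}F_\omega(t)\le Be^{-\sigma/B}\frac{e^{-t}}{h_\omega'(t)}.
\]
This is \eqref{exp} with $\kappa=1-1/B$, so Lemma \ref{growth} applies.

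\emph{Proof that} (iii) \emph{implies} (i). Let $U$ be a one-dimensional potential with $S(U)<\infty$. It suffices to prove \eqref{tail} for $U$ with $t_0=5$ and $B=32+16S(U)$. By reflection we may take $\omega=1$.

Let $\rho$ be the density of $\mu_U$, let $\bar x$ be its mean, and let $\ell$ be the length of $\{U\le1\}$. Then $\rho(0)\ell\le e$ and $|x|\le(1+U(x))\ell$. Since $\int(1+U)^2d\mu_U\le32$, it follows that $|\bar x|\le6\ell$.

Take $a>0$ with $t=U(a)\ge5$, and set
\[
b=U'(a),\qquad f=(U'-b)_+,\qquad m=\int f\,d\mu_U,\qquad\theta=\theta^*(f-m)=\int(x-\bar x)f\,d\mu_U .
\]
Convexity gives $b\ge1/\ell$. From $0\le f\le U'\mathbf 1_{\{x>a\}}$ we get
\[
m\le\rho(a)\le1/\ell\le b,\qquad|\theta|\le e\int_t^\infty(7+\tau)e^{-\tau}d\tau\le\tfrac12 .
\]
Integration by parts gives
\[
\cE(f)=\int_{x>a}U''\,d\mu_U=\int fU'\,d\mu_U=\int f^2d\mu_U+bm .
\]
Here the boundary term $f\rho$ tends to zero along a sequence, because it is integrable with respect to $dU=U'dx$. Thus $\delta(f)=bm+m^2\le2b\rho(a)$.

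For $x>a$ we have $f-m-\theta U'\ge\frac12U'-2b$, and so $(U')^2\le32b^2+8(f-m-\theta U')^2$. Since $b\,\mu_U(x>a)\le\rho(a)$, the stability estimate gives
\[
\int_{x>a}(U')^2d\mu_U\le(32+16S(U))\,b\rho(a).
\]
In the variable $\tau=U(x)$ this is \eqref{tail}. The case $n=1$ is also settled.

\emph{Products.} Testing \eqref{stab} on functions of $x_i$ gives $S(V_i)\le S(V)$. If $S(V)<\infty$, the $V_i$ therefore satisfy \eqref{tail} with common constants, and hence \eqref{descent} with a common $R$. When $V(x)$ is large, so is some $V_i(x_i)$. Moving only this coordinate gives \eqref{descent} for $V$.

\emph{Dilates.} Write $V=\psi(r)$, where $r=r(x)$ is the gauge of $K_1$. We assume only that $V'\in L^2(\mu_V)$ and that \eqref{descent} fails, and we construct functions $f_j$ with
\begin{equation}\label{weyl}
\norm{f_j}_2=1,\qquad\mu_V(f_j\ne0)\to0,\qquad\limsup_j\cE(f_j)\le1 .
\end{equation}
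Such functions tend weakly to zero. Their distance to the finite-dimensional space of extremisers then tends to $1$, while $\delta(f_j)\to0$. In particular, $S(V)=\infty$.

Away from the origin, $r$ is $\cC^2$ and homogeneity gives $V''x=r\psi''(r)r'$. Hence $\inner{(V'')^{-1}r',r'}=1/\psi''(r)$. Also $\psi'(r)\in L^2(\mu_V)$, since $|r'|$ is bounded below. The law of $r$ has density proportional to $r^{n-1}e^{-\psi(r)}$.

Let $h=\psi^{-1}$, so that $h_\omega(t)=h(t)h_\omega(1)$. For $t\ge1$, put $b=\psi'(h(t))$ and $f=(\psi'(r)-b)_+$. Integrating by parts as above,
\[
\cE(f)=\int f\Big(\psi'(r)-\frac{n-1}r\Big)d\mu_V\le\int f^2d\mu_V+b\int f\,d\mu_V .
\]
So \eqref{weyl} follows by normalising, unless there is $B_1$ with $\int f^2d\mu_V\le B_1b\int f\,d\mu_V$ for all large $t$. In that case, the inequality $(\psi')^2\le f^2+2b\psi'$ on $\{V>t\}$ gives
\[
\int_t^\infty\frac{h(\tau)^{n-1}}{h'(\tau)}e^{-\tau}d\tau\le\frac{B_1+2}{h'(t)}\int_t^\infty h(\tau)^{n-1}e^{-\tau}d\tau .
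\]
By concavity, $h(t)\le h(\tau)\le(1+\tau-t)h(t)$ for $\tau\ge t\ge1$. Thus \eqref{tail} holds, contradicting the failure of \eqref{descent}.
\end{proof}

\begin{example}\label{sharp}
Choose a smooth function $k$ on $[0,\infty)$ with $k=0$ on $[0,1]$ and $0\le k'\le1$, such that $k'=1$ on intervals $[t_j,t_j+j]$, $j\ge1$. If $t_j\to\infty$ fast enough, we can also arrange that $e^{k(t)}\le(1+t)^{1/4}$. Put
\[
g(t)=\sqrt{2t}\,e^{k(t)},\qquad h(t)=\int_0^t\frac{d\tau}{g(\tau)},\qquad\psi=h^{-1},\qquad V(x)=\psi(|x|).
\]
Then $V$ is smooth on $\R^n$, equals $|x|^2/2$ near $0$, and grows at most like $|x|^4$. In particular, $V'\in L^2(\mu_V)$. Since $\psi''=(gg')\circ\psi\ge1$, we have $V''\ge1$.

We have $h'(t_j)\ge e^jh'(t_j+j)$. So \eqref{exp} fails for every choice of $A$, $T$ and $\kappa<1$, and the descent condition fails by Lemma \ref{growth}. On the other hand, $g'/g\le1+1/(2t)$, whence $h(t)-h(t-s)\le(e^s-1+o(1))h'(t)$ for fixed $s$ as $t\to\infty$. Together these facts show that
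\[
\liminf_{|x|\to\infty}D(x,R)=\log(1+R)\quad\text{for every }R>0 .
\]
The functions in \eqref{weyl} show that $L^2$-stability fails for this potential, however the extremiser is chosen. Since $\norm{f_j}_1\to0$, they also rule out \eqref{sbl} for every $\gamma<1$ and every $C_0$.
\end{example}

\subsection{Potentials satisfying the descent condition}

\begin{proposition}\label{classes}
A potential $V$ satisfies the descent condition, and hence $S(V)<\infty$ and \eqref{sbl}, in each of the following cases.
\begin{itemize}
\item[(i)] $\liminf_{V(x)\to\infty}\inner{(V'')^{-1}V',V'}>1$.
\item[(ii)] $\Omega=\R^n$, and $V(2x)\le aV(x)$ for some $a$ and all large $x$.
\item[(iii)] $\Omega=\R^n$, and $V''\le a$ for some $a$.
\item[(iv)] $V-W$ is bounded, where $W$ is a potential on $\Omega$ satisfying the descent condition.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Differentiating \eqref{gradient} and $V(x)=t$ in $t$, with $\omega$ fixed, gives
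\[
-h_\omega''/h_\omega'=\inner{(V'')^{-1}V',V'}^{-1}.
\]
Hence \eqref{exp} holds with $A=1$.

(ii) For large $x$, $\inner{V'(x),x}\le V(2x)\le aV(x)$. The point $z=(1-s/V(x))x$ then shows that $D(x,as)\ge s$, provided $V(x)\ge s$. Choose $s$ with $s>\log(1+as)$.

(iii) If $|V'(x)|^2\ge aR$, the point $z=x-RV'(x)/|V'(x)|^2$ gives $D(x,R)\ge R/2$. Otherwise, for large $x$, the point $z=x-\sqrt{R/a}\,x/|x|$ gives $D(x,R)\ge\sqrt{R/a}\,V(x)/|x|$. Since $V(x)/|x|$ is bounded away from zero at infinity, it suffices to take $R$ large.

(iv) Normalise $\min W=0$ and let $|V-W|\le c$. Let $h$ and $\tilde h$ be the functions $h_\omega$ for $V$ and $W$, so that $\tilde h(t-c)\le h(t)\le\tilde h(t+c)$. For fixed $s$ and large $t$, \eqref{exp} for $W$ gives
\[
h(t)-h(t-s)\le\tilde h(t+c)-\tilde h(t-s-c)\le(s+2c)Ae^{\kappa(s+2c+1)}\tilde h'(t+c+1).
\]
Moreover,
\[
\tilde h'(t+c+1)\le\tilde h(t+c+1)-\tilde h(t+c)\le h(t+2c+1)-h(t)\le(2c+1)h'(t).
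\]
For large $s$, this gives \eqref{hyph} with $R<e^s-1$.
\end{proof}

The constant $1$ in Item (i) cannot be lowered, since in Example \ref{sharp} the limit inferior equals $1$.

\begin{example}
The potentials in \cite[Theorems 1.3 and 1.4]{LLR} are, up to our normalisation, $V=|x|^2/2-\phi$ on a convex cone. Here $e^\phi$ is log-concave, is homogeneous of degree $\alpha>0$, vanishes on the boundary, and satisfies $\Delta e^{\beta\phi}\ge0$ for some $\beta\in(0,1)$. Put $X=|x|^2+|\phi'|^2$. Then $|V'|^2=X-2\alpha$ and $V''\le1-\Delta\phi\le1+\beta X$. By convexity, $X\to\infty$ as $V\to\infty$. Hence the limit inferior in Item (i) is at least $1/\beta>1$.
\end{example}

\subsection{Uniform constants}

\begin{corollary}\label{uniform}
If a potential on $\R^n$, normalised by $\min V=V(0)=0$, satisfies $V(-2x)\le aV(x)$ for all $x$, then $S(V)\le C(n,a)$. In particular, $S(V)\le C(n,d)$ for every polynomial potential of degree at most $d$, and for every even potential which is homogeneous of degree $d$.
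\end{corollary}

\begin{proof}
We have $4V(x)\le V(4x)\le a^2V(x)$. Hence $a\ge2$ and $\inner{V'(x),x}\le a^2V(x)$. Choose $s=s(a)$ with $s>\log(1+a^2s)$. As in Proposition \ref{classes}(ii), condition \eqref{hyp} holds with $T=s$ and $R=a^2s$. If $V(z)\le V(x)=T$, then
\[
\inner{V'(x),x-z}=\inner{V'(x),-z-x}+2\inner{V'(x),x}\le V(-z)+2a^2T\le3a^2T .
\]
So we may take $L=3a^2T$ in Theorem \ref{main}.

For even homogeneous $V$, take $a=2^d$. If $V$ is a polynomial, then $P(r)=V(rx)$ satisfies $0\le P\le P(1)$ on $[0,1]$. Chebyshev's extremal inequality gives $P(-2)\le T_d(5)P(1)\le10^dP(1)$, where $T_d$ is the Chebyshev polynomial. So $a=10^d$ works.
\end{proof}

The corollary remains true for convex $V\in\cC^2(\R^n)$ with $e^{-V}$ integrable and $V''>0$ only almost everywhere. This is the form needed for homogeneous $V$ of degree $d>2$, whose Hessian vanishes at the origin. Indeed, $V+\eta|x|^2$ is a potential satisfying the hypothesis with $\max(a,4)$, and its inverse Hessian is at most $(V'')^{-1}$. As $\eta\to0$, means, variances and barycentres converge by dominated convergence, and Fatou's lemma applies to the left side of \eqref{stab}.

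\end{document}
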